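# On EFX for Chores with Few Non-Additive Agents: Inapproximability and Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christoforidis and Santorinaios showed that three agents with superadditive costs can rule out every approximation of envy-freeness up to any chore (EFX). If all agents are additive, a 2-approximation always exists. We ask how many non-additive agents are needed to make EFX inapproximable. The answer is three when there are $n=3$ agents, and two when $n\ge4$.

For every $n\ge 4$ and every $\alpha$, we construct an instance with two identical superadditive agents and $n-2$ identical additive agents that has no $\alpha$-EFX allocation. Among three agents, a single subadditive agent guarantees a 5-EFX allocation, whatever the monotone costs of the other two. Exact EFX can fail there even if that agent is additive, which gives a new separation from goods. Finally, one monotone agent and $n-1$ additive agents always have a 4-EFX allocation, and the factor is at most $3n^2$ if the latter are only subadditive. In all of these existence results, the agents with arbitrary costs receive the exact EFX guarantee.

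## 1 Introduction

An allocation of indivisible chores is *envy-free up to any item* (EFX) if no agent prefers another bundle to her own once any one of her chores is dropped (Caragiannis et al., 2019). It is $\alpha$-EFX if these comparisons hold up to a factor $\alpha\ge1$.

The best achievable $\alpha$ depends sharply on the cost functions. With additive costs, a 2-EFX allocation always exists (Garg and Murhekar, 2025). With superadditive costs, where chores may be worse together than apart, Christoforidis and Santorinaios (2024) showed that no finite factor can be guaranteed, even for three agents and six chores.

In their construction, every agent has complementarities. This leaves open whether the impossibility needs the whole group, or whether a few agents can impose it on the rest:

> *How many agents with complementarities does it take to rule out every approximation of EFX?*

Neither extreme answers this question. An agent with arbitrary costs can magnify any strict preference, so an approximation factor does not help to satisfy her. An additive agent tolerates a great deal of imbalance when $\alpha$ is large. A positive result must therefore achieve exact EFX for some agents and rough balance for the others. A negative result must defeat additive agents who have unlimited slack.

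### 1.1 Our Contributions

We answer the question for every number of agents. Two agents always have an EFX allocation by cut-and-choose (Plaut and Roughgarden, 2020), so let $n\ge3$.

**Theorem 1.** *Let $n\ge3$ and $0\le s\le n$. Consider the instances with $n$ agents and monotone costs in which at most $s$ agents are not additive. There is a finite $\alpha$ such that all of them admit an $\alpha$-EFX allocation if and only if*
$$s\le 1\qquad\text{or}\qquad (n,s)=(3,2).$$
*The same characterization holds with "subadditive" in place of "additive".*

The case $(n,s)=(3,3)$ is Theorem 1 of Christoforidis and Santorinaios (2024). All other cases follow from our main technical results:

- For $n\ge4$, two identical superadditive agents rule out every approximation, even if the remaining agents share one additive cost function (Theorem 3).
- For $n=3$, two monotone agents and one subadditive agent always have a 5-EFX allocation (Theorem 5).
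- For every $n$, one monotone agent and $n-1$ additive agents always have a 4-EFX allocation (Theorem 6). If the $n-1$ agents are subadditive, a $3n^2$-EFX allocation exists (Theorem 7).

Thus two agents with complementarities can be accommodated alongside one additive agent, but not alongside two. We also show that Theorem 5 cannot be made exact: there is a nine-chore instance with two superadditive agents and one additive agent that has no EFX allocation (Theorem 4).

Our positive results concern existence. We make no claims about running time.

### 1.2 Related Work

**EFX for goods.** Three agents with monotone valuations need not have an EFX allocation (Akrami et al., 2026). They do have one as soon as one of the three is additive (Akrami et al., 2025). Theorems 4 and 5 show that, for chores, the latter statement is false but holds up to a constant factor.

**EFX for chores.** For additive costs, the approximation factor was reduced from $O(n^2)$ (Zhou and Wu, 2024) to 4 (Garg, Murhekar, and Qin, 2025) and then to 2 (Garg and Murhekar, 2025). Exact EFX can fail for $n\ge4$ additive agents (He and Tao, 2026). For three additive agents the question is open, and existence is known for up to eight chores (Zhang, 2026). Three subadditive agents always have a 2-EFX allocation (Afshinmehr et al., 2024). Christoforidis (2026) gives constant-factor lower bounds for subadditive costs.

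The closest results that treat some agents differently from others restrict the remaining agents well beyond additivity. Kobayashi, Mahara, and Sakamoto (2023) obtain EFX when all agents but one have additive costs with a common ordering. Afshinmehr et al. (2024) obtain the weaker transfer version of EFX for two monotone agents and one additive agent whose chore costs lie within a factor 2 of each other. Our positive results need no condition on orderings or cost ratios.

### 1.3 Paper Outline

Section 2 sets up the model and two tools. Section 3 contains the negative results. Section 4 proves a partition lemma and applies it to three agents, and Section 5 treats a single arbitrary agent. Section 6 lists open questions.

## 2 Preliminaries

An instance consists of agents $1,\dots,n$, a set $M$ of $m$ chores, and a cost function $c_i:2^M\to\mathbb R_{\ge0}$ for each agent. We write $e$ for $\{e\}$.

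**Cost functions.** All cost functions are monotone and satisfy $c(\emptyset)=0$. A function is *subadditive* if $c(S\cup T)\le c(S)+c(T)$ for all disjoint $S,T$. It is *superadditive* if the reverse inequality always holds, and *additive* if both do.

**Allocations and envy.** An allocation $X=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles.

**Definition 1 ($\alpha$-EFX).** Agent $i$ is *$\alpha$-satisfied* if $c_i(X_i\setminus e)\le\alpha\, c_i(X_j)$ for all $e\in X_i$ and $j\ne i$. She is *exactly satisfied* if this holds with $\alpha=1$. An allocation is $\alpha$-EFX if every agent is $\alpha$-satisfied.

An agent with at most one chore is always exactly satisfied.

### 2.1 From Ranks to Superadditive Costs

A *rank function* $r$ assigns an integer to each nonempty subset of $M$ and is nondecreasing under inclusion. The following standard amplification turns ranks into costs.

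**Lemma 1.** *For every rank function $r$ and every $\alpha\ge1$, there is a superadditive (indeed supermodular) cost function $c$, positive on nonempty sets, such that $r(S)>r(S')$ implies $c(S)>\alpha\,c(S')$.*

*Proof.* Let $\Lambda=\alpha2^m$ and $c(S)=\sum_{\emptyset\ne T\subseteq S}\Lambda^{r(T)}$. The marginal cost of a chore $e\notin S$ is $\sum_{T\subseteq S}\Lambda^{r(T\cup e)}$, which grows with $S$. Hence $c$ is supermodular, and so superadditive. If $r(S)>r(S')$, then $c(S)\ge\Lambda^{r(S')+1}=\alpha2^m\Lambda^{r(S')}>\alpha\,c(S')$. ∎

### 2.2 Prices

Theorem 6, and no other proof, uses the following result of Mahara (2025), in the form employed by Garg and Murhekar (2025). We write $p(S)=\sum_{e\in S}p(e)$.

**Theorem 2 (Mahara).** *For any agents with strictly positive additive costs, there are an allocation $Y$ and prices $p:M\to\mathbb R_{>0}$ such that:*

1. *every $e\in Y_i$ minimizes $c_i(e)/p(e)$ over $M$;*
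2. *every nonempty $Y_i$ contains a chore $h$ with $p(Y_i\setminus h)\le\min_jp(Y_j)$.*

## 3 Inapproximability and Non-Existence with Two Superadditive Agents

In both constructions of this section, $m>n$ and every nonempty set has positive cost for every agent. Consequently, an $\alpha$-EFX allocation has no empty bundle.

### 3.1 Inapproximability for Four or More Agents

The idea is as follows. The two superadditive agents rank all bundles in the same strict order, and only the lowest bundle can be held by one of them with chores to spare. That bundle must avoid a particular large chore. A single additive agent could absorb this chore, but two additive agents need many small chores to restore the balance between them. We arrange that the small chores left to them are always too few or too many.

**Theorem 3.** *For every $n\ge4$ and $\alpha\ge1$, there is an instance with no $\alpha$-EFX allocation in which agents 1 and 2 share a superadditive cost function and agents $3,\dots,n$ share an additive cost function. It has $O\big((\alpha n)^2\log(\alpha n)\big)$ chores.*

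*Proof.* Set
$$L=\lceil4\alpha n\rceil,\qquad q=1+\tfrac1L,\qquad D=L\lceil\log_2L\rceil,\qquad K=q^D,\qquad t=(2L+1)D .$$
Since $q^L\ge2$, we have $K\ge L\ge4\alpha n\ge16\alpha$.

**The additive agents.** The chores are $L$ *keys* $w_1,\dots,w_L$ and further chores $e_0,\dots,e_t$, so $m=O(L^2\log L)$. Agents $3,\dots,n$ have the additive cost function $a$, called *size*, given by
$$a(w_k)=1,\qquad a(e_j)=q^j .$$
Summing the geometric series gives
$$a(\{w_1,\dots,w_L,e_0,\dots,e_{j-1}\})=Lq^j\qquad(0\le j\le t).\tag{1}$$
For $1\le k\le L$, the $k$-th *lump* is $y_k=e_{2kD}$, which has size $K^{2k}$. The set $G$ of all $e_j$ that are not lumps is the *sand*. It contains $e_t$, which has size $K^{2L+1}$.

**The superadditive agents.** The following sets are called *triggers*.

| Trigger | Height |
|---|---|
| $\{e_j\}$, for $0\le j\le t$ | $-j$ |
| a key $\{w_k\}$ | $2k$ |
| a *chain* $C_{j,k}=\{w_j,y_j,y_{j+1},\dots,y_k\}$, for $1\le j\le k\le L$ | $2k+1$ |
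| a *blanket* $\{w_k\}\cup G'$, for $G'\subseteq G$ with $a(G\setminus G')<K^{2k+1}$ | $2L+2$ |

The rank $r(S)$ of a nonempty set $S$ is the greatest height of a trigger contained in $S$. Agents 1 and 2 have the cost function that Lemma 1 gives for $r$ and $\alpha$.

Any two triggers of equal height intersect: chains of height $2k+1$ contain $y_k$, and blankets contain $e_t$. Therefore *disjoint nonempty sets have different ranks*.

**Two consequences of $\alpha$-EFX.** Suppose that $X$ is $\alpha$-EFX. Let $B$ be its bundle of lowest rank, and put $\rho=r(B)$ and $\mu=\min_ia(X_i)\ge1$. Call a bundle *tight* if it differs from $B$ and belongs to agent 1 or 2. At least one bundle is tight.

- **(A)** If an additive agent has at least two chores, her bundle has size at most $2\alpha\mu$. Indeed, removing her smallest chore leaves at least half of its size.
- **(B)** A tight bundle $Q$ is a trigger of height greater than $\rho$, and all its nonempty proper subsets have rank less than $\rho$. Indeed, these subsets have rank at most $\rho$ by Lemma 1 and $\alpha$-EFX. Equality is impossible because they are disjoint from $B$. Since $r(Q)>\rho$, the trigger that determines $r(Q)$ must be $Q$ itself.

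**Every bundle contains a key.** Suppose that $\rho=-j\le0$. Chains and blankets properly contain a key, so by (B) every tight bundle is a singleton. Any singleton bundle other than $B$ has rank above $-j$, and hence size at most $q^j$. In particular $\mu\le q^j$, and by (A) every bundle other than $B$ has size at most $2\alpha q^j$.

These bundles contain all keys and all of $e_0,\dots,e_{j-1}$. Thus (1) gives $Lq^j\le2\alpha(n-1)q^j$, a contradiction.

Hence $\rho>0$, and every bundle contains a key. Singleton bundles now have size 1, so (A) extends to
$$a(X_i)\le2\alpha\mu\qquad\text{for all }i\ge3.\tag{2}$$

**The possible tight bundles.** There are at least four distinct ranks, so $2\le\rho\le2L-1$. Put $k=\lceil\rho/2\rceil$. The bundle $B$ contains $w_k$ if $\rho=2k$, and some chain $C_{j,k-1}$ if $\rho=2k-1$. In both cases $y_k$ would complete a chain of height $2k+1>\rho$. Therefore
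$$y_k\notin B.\tag{3}$$

By (B), a tight bundle is a key, a chain, or a blanket, subject to the following restrictions.

- A tight chain $C_{j,l}$ properly contains $\{w_l\}$ or $C_{j,l-1}$. Hence $2l-1<\rho<2l+1$, which means $\rho=2k$ and $l=k\le L-1$. Its size is at most $2K^{2k}$.
- A tight blanket with key $w_j$ has $2j<\rho\le 2k$, so $j\le k-1$. The sand outside it has size less than $K^{2k-1}$.

Two cases remain.

- *Some tight bundle is a blanket.* It contains no lump. The other bundle of agents 1 and 2 is not a blanket, since blankets intersect. If it is $B$ or a key, then by (3) an additive agent holds $y_k$. If it is a tight chain, then an additive agent holds $y_{k+1}$.

  Let $y_l$ be the largest lump held by an additive agent, so $l\ge k$. Since $n\ge4$, there is a second additive agent. She holds at most $L$ keys, sand of size less than $K^{2k-1}$, and lumps only from $y_1,\dots,y_{l-1}$. Hence
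  $$\mu\le L+K^{2k-1}+2K^{2l-2}\le3K^{2l-1}.$$
  Applying (2) to the holder of $y_l$ gives $K^{2l}\le6\alpha K^{2l-1}$, which contradicts $K\ge16\alpha$.

- *Every tight bundle is a key or a chain.* Then the tight bundles have size at most $2K^{2k}$, and so $\mu\le2K^{2k}$. By (2),
  $$a(M\setminus B)\le4\alpha(n-1)K^{2k}<K^{2k+1}.$$
  If $\rho=2k$, then $B$ contains the blanket $\{w_k\}\cup(G\cap B)$, which contradicts $\rho\le2L-1$.

  So $\rho$ is odd and no chain is tight. All tight bundles are then single keys, and $\mu=1$. Now (2) gives $a(M\setminus B)\le2\alpha(n-1)<a(y_k)$, which contradicts (3).

Thus no $\alpha$-EFX allocation exists. ∎

**Remark.** The number of chores must grow with $\alpha$, unlike in the six-chore instance of Christoforidis and Santorinaios. If $m>n$ and some agent is subadditive, she can give her $n-1$ costliest chores to the others, one each, and keep the rest. This allocation is $(m-n)$-EFX. For fixed $n\ge4$ and two non-additive agents, the worst-case factor over instances with at most $m$ chores therefore lies between $\Omega(\sqrt{m/\log m})$ and $m-n$.

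### 3.2 Non-Existence for Three Agents

The previous proof needs two additive agents. With only one, exact EFX can still fail, although it always exists in the corresponding setting with goods (Akrami et al., 2025). We borrow from He and Tao (2026) the use of $n-1$ chores that are large for everyone.

**Theorem 4.** *There is an instance with nine chores, two superadditive agents, and one additive agent that has no $\alpha$-EFX allocation for any $\alpha<16/15$.*

*Proof.* Agent 3 is additive, with the following costs.

| | $h_1,h_2$ | $u_1,u_2,u_3,u_4$ | $z_1,z_2,z_3$ |
|---|---|---|---|
| $c_3$ | 14 | 5 | 1 |

The *pairs* of agent 1 are $\{u_1,u_2\}$ and $\{u_3,u_4\}$. Those of agent 2 are $\{u_1,u_3\}$ and $\{u_2,u_4\}$. The two agents have no pair in common, and any three $u$-chores contain a pair of each.

For $i\in\{1,2\}$, let $r_i(S)$ be given by the first line that applies:
$$r_i(S)=\begin{cases}3,&S\text{ contains at least two $z$-chores and a pair of agent } i,\\2,&S\text{ contains an $h$-chore and }|S|\ge2,\\1,&S\text{ is a single $h$-chore},\\0,&\text{otherwise.}\end{cases}$$
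Obtain $c_i$ from Lemma 1 with factor $16/15$. Suppose that some allocation is $\alpha$-EFX with $\alpha<16/15$.

No agent holds both $h$-chores. If agent 1 or 2 did, she would keep rank at least 1 after removing $h_1$, while another bundle has at most one $z$-chore and so has rank 0. If agent 3 did, she would keep cost at least 14, while another bundle costs her at most 11. Let $T$ be the unique bundle without an $h$-chore.

- *$T$ contains at least two $z$-chores and at least three $u$-chores.* Agent 1 or 2 could remove a $u$-chore from $T$ and keep rank 3, while the other bundles have rank at most 2. So agent 3 holds $T$. After removing a $z$-chore, her cost is at least 16. One of the other bundles has no $u$-chore and costs her at most 15, a contradiction.

- *$T$ contains at most one $z$-chore or at most two $u$-chores.* Then at least two of the seven small chores lie outside $T$. If one $h$-chore were alone, the holder of the other could remove a small chore and keep rank at least 2 against rank 1, or cost at least 15 against 14. So neither $h$-chore is alone, and both holders can remove a chore while keeping their $h$-chore.

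  A holder $i\in\{1,2\}$ therefore needs $r_i(T)\ge1$, which means $r_i(T)=3$. If agent 3 is a holder, she needs $c_3(T)\ge14/\alpha>13$, which requires three $u$-chores in $T$.

  If $T$ has at most one $z$-chore, only agent 3 can meet her requirement. If $T$ has at most two $u$-chores, agent 3 cannot, and at most one of agents 1 and 2 can. Since there are two holders, this is a contradiction. ∎

## 4 Approximation for Three Agents

We now show that one subadditive agent among three is enough for a constant factor. The main step is to cut the chores into a bounded number of pieces that are small for several agents at once, each measured against her own threshold.

### 4.1 A Partition Lemma

The exchange step below is in the spirit of the minimal envied subsets of Chaudhury et al. (2021) and the Add-and-Fix algorithm of Barman, Narayan, and Verma (2023) for identical costs. To handle different cost functions, we keep one spare piece whose label is allowed to change.

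**Lemma 2.** *Let $c_1,\dots,c_d$ be monotone cost functions on $M$, and let $h\ge1$ be an integer. There are thresholds $\lambda_1,\dots,\lambda_d\ge0$ and a partition of $M$ into $dh+1$ possibly empty pieces, each with a label in $\{1,\dots,d\}$, such that:*

- *(a) every label appears on at least $h$ pieces;*
- *(b) $c_i(P)\ge\lambda_i$ for every piece $P$ with label $i$;*
- *(c) $c_i(P\setminus e)\le\lambda_i$ for every $i$, every piece $P$ of any label, and every $e\in P$.*

*Proof.* A *configuration* consists of thresholds, with each $\lambda_i$ a value of $c_i$, and $dh+1$ disjoint labelled pieces that satisfy (a)–(c) but need not cover $M$. Zero thresholds and empty pieces give a configuration, and there are finitely many configurations. Choose one that maximizes $\sum_i\lambda_i$. Subject to this, maximize the number of pieces for which (b) is strict.

Some label $j$ appears on $h+1$ pieces. One of them, say $F$, has $c_j(F)=\lambda_j$, since otherwise we could raise $\lambda_j$ to the least cost of a piece with label $j$. Let $W$ consist of $F$ and all uncovered chores.

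Call a set $S$ *high* if $c_i(S)>\lambda_i$ for some $i$. Suppose that $W$ is high. Choose an inclusion-minimal high set $F'\subseteq W$ and an index $i$ with $c_i(F')>\lambda_i$. Replace $F$ by $F'$, with label $i$. Property (a) survives because label $j$ had a spare piece, and (c) holds for $F'$ by minimality. Property (b) is strict for $F'$ but was not strict for $F$. This contradicts the choice of the configuration.

Hence $c_i(W)\le\lambda_i$ for all $i$, while $c_j(W)\ge c_j(F)=\lambda_j$. Replacing $F$ by $W$, with label $j$, preserves (a)–(c) and covers $M$. ∎

### 4.2 Two Arbitrary Agents and One Subadditive Agent

**Theorem 5.** *Let $n=3$, let $c_1$ and $c_2$ be monotone, and let $c_3$ be subadditive. There is an allocation in which agents 1 and 2 are exactly satisfied and $c_3(X_3)\le5\min\{c_3(X_1),c_3(X_2)\}$. In particular, it is 5-EFX.*

*Proof.* Apply Lemma 2 to $c_1,c_2$ with $h=3$, which gives seven pieces. Let $P$ and $Q$ be the two costliest pieces under $c_3$. Agent 3 receives the other five, and subadditivity gives the stated bound for her.

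By (a), $X_3$ contains a piece of each label, so $c_i(X_3)\ge\lambda_i$ for $i=1,2$. By (c), agents 1 and 2 therefore meet the exact EFX condition towards agent 3, whichever of $P$ and $Q$ they receive. It remains to assign these two pieces.

- *$P$ and $Q$ have different labels.* Each of the two agents receives the piece labelled with the other. Agent $i$'s cost after any removal is at most $\lambda_i$, and the other piece costs her at least $\lambda_i$.
- *$P$ and $Q$ both have label $j$.* The other agent takes the one she finds cheaper. Agent $j$ is exactly satisfied with the remaining piece, by (b) and (c). ∎

## 5 Approximations with One Arbitrary Agent

Throughout this section, $n\ge2$ and agent $n$ has an arbitrary monotone cost function. We satisfy her by giving her either a single chore or a bundle that she finds cheapest.

### 5.1 Additive Agents

We give each additive agent two shares, so that agent $n$ can take away whichever share she likes. Shares dominated by one expensive chore need separate treatment. For these we adapt the ordered chore swaps of Garg, Murhekar, and Qin (2025) and Garg and Murhekar (2025), allowing an agent to take two turns.

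**Theorem 6.** *If agents $1,\dots,n-1$ are additive and agent $n$ is monotone, there is a 4-EFX allocation in which agent $n$ is exactly satisfied.*

*Proof.* We may assume that the additive costs are strictly positive. Otherwise, replace the zero costs by $\varepsilon$. Some allocation works for a sequence $\varepsilon\to0$, and its inequalities pass to the limit.

Apply Theorem 2 to two copies of each additive agent, and call the resulting $2(n-1)$ bundles *shares*. Rescale each additive $c_i$ so that $\min_ec_i(e)/p(e)=1$. Then $c_i(S)\ge p(S)$ for all $S$, with equality if $S$ lies within the two shares of agent $i$. Let $\rho$ be the least price of a share.

A share is *light* if its price is at most $2\rho$, and *heavy* otherwise. From each heavy share, select a chore whose removal leaves price at most $\rho$. This chore has price greater than $\rho$. Let $H$ be the set of selected chores.

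Let $b_i\in\{0,1,2\}$ be the number of heavy shares of agent $i$, and let $S_i$ be the union of her shares with $H$ removed. Then
$$c_i(S_i)\le(4-b_i)\rho.\tag{4}$$

If $H=\emptyset$, agent $n$ takes the share she finds cheapest, and the others keep their remaining shares. Every bundle contains a share. Hence agent $n$ envies nobody, and $c_i(X_i)\le4\rho\le4c_i(X_j)$ for all $i<n$ and all $j$.

Now suppose that $H\ne\emptyset$, and put $T=|H|-1$.

**Picking.** List each additive agent $i$ exactly $b_i$ times and delete one entry. This gives a sequence $i_1,\dots,i_T$. For $t=1,\dots,T$, agent $i_t$ picks her cheapest remaining chore $h_t$ of $H$. Agent $n$ receives only the last chore $h_{T+1}$, and each additive agent $i$ receives $S_i$ together with her picks. By construction,
$$c_{i_t}(h_t)\le c_{i_t}(h_u)\qquad\text{whenever }t<u.\tag{5}$$
Every bundle has price at least $\rho$, because it contains a light share or a chore of $H$.

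**Swapping.** For $t=1,\dots,T$, perform the following step with $i=i_t$. Let $X_\ell$ be the bundle that $i$ finds cheapest among the current bundles of the other agents, and put
$$\nu_t=\min\{c_i(h_t),c_i(X_\ell)\}.$$
If $c_i(X_\ell)<c_i(h_t)$, replace $X_i$ by $(X_i\setminus h_t)\cup X_\ell$ and replace $X_\ell$ by $\{h_t\}$. Otherwise change nothing.

We use three facts about this process.

1. By (5), step $t$ never takes a bundle that contains some $h_u$ with $u>t$. So $h_t$ is still with $i_t$ when step $t$ begins, and agent $n$ keeps her single chore. An agent whose bundle is taken has no later turn, so she ends with a single chore.
2. Every bundle after step $t$ either equals $\{h_t\}$ or contains a bundle from before that step. Hence all bundles keep price at least $\rho$.
3. Immediately after step $t$, every bundle, including her own, costs agent $i_t$ at least $\nu_t$. By fact 2 and (5), this remains true until the end.

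Consider an additive agent $i$ whose bundle is never taken, and any final bundle $X_j$. Facts 2 and 3 give $\rho\le c_i(X_j)$, and $\nu_t\le c_i(X_j)$ for each of her at most $b_i$ turns. By (4),
$$c_i(X_i)=c_i(S_i)+\sum_{t:\,i_t=i}\nu_t\le(4-b_i)\,c_i(X_j)+b_i\,c_i(X_j)=4c_i(X_j).$$
Every other agent holds a single chore. ∎

### 5.2 Subadditive Agents

Theorem 2 does not apply to subadditive costs, so we return to Lemma 2. As in Zhou and Wu (2024), either one agent can take almost everything, or we can make every bundle substantial for the agents who hold several chores.

**Theorem 7.** *If agents $1,\dots,n-1$ are subadditive and agent $n$ is monotone, there is a $3n^2$-EFX allocation in which agent $n$ is exactly satisfied.*

*Proof.* Assume that $m>n$, since otherwise each agent can receive at most one chore. For $i<n$, order the chores by nonincreasing cost under $c_i$. Let $L_i$ consist of the first $n-2$ chores, and let $t_i$ be the cost of the next one. Put $E=\bigcup_{i<n}L_i$, so that $|E|\le(n-1)(n-2)$.

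Apply Lemma 2 to $c_1,\dots,c_{n-1}$ on $M\setminus E$ with $h=n$. This gives $n^2-n+1$ pieces. Define
$$\tau_i=\max\{\lambda_i,t_i\},\qquad D_i=\{e\in M:c_i(e)>\tau_i\}\subseteq L_i .$$
By (c) and subadditivity, every piece costs agent $i$ at most $\lambda_i+t_i\le2\tau_i$. Therefore
$$c_i(M\setminus D_i)\le2(n^2-n+1)\tau_i+(n-1)(n-2)\tau_i\le3n^2\tau_i.$$
So agent $i<n$ is $3n^2$-satisfied whenever

$(*)$ her bundle avoids $D_i$, and every other bundle costs her at least $\tau_i$.

If $\tau_i=t_i$ for some $i$, give her $n-1$ costliest chores to the other agents, one each, and give her the rest. Then $(*)$ holds for her and we are done.

Otherwise $\tau_i=\lambda_i$ for all $i<n$. By (a), we can merge the pieces into $n$ *groups* that each contain a piece of every label. Each group costs every agent $i<n$ at least $\tau_i$ and avoids $D_i$. Write $I_k=D_1\cap\dots\cap D_k$.

- *$I_{n-1}=\emptyset$.* Agent $n$ takes her cheapest group, and the others receive one group each. Give each $e\in E$ to an agent $i<n$ with $e\notin D_i$. Then agent $n$ envies nobody, and $(*)$ holds for all other agents.

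- *$I_{n-1}\ne\emptyset$.* Let $k\le n-1$ be the least index with $|I_k|\ge n-k$. Since $|I_1|\le n-2$, we have $k\ge2$. Minimality gives $|I_k|\le|I_{k-1}|\le n-k$, so $|I_k|=n-k$.

  Give the chores of $I_k$ to agents $k+1,\dots,n$, one each. Distribute the groups among agents $1,\dots,k$ so that each receives at least one. Give each $e\in E\setminus I_k$ to an agent $i\le k$ with $e\notin D_i$. Then $(*)$ holds for agents $1,\dots,k$, and the others hold single chores. ∎

*Proof of Theorem 1.* Theorem 7 covers $s\le1$, and Theorem 5 covers $(n,s)=(3,2)$. Both require only subadditivity of the remaining agents. Theorem 3 excludes every $n\ge4$ and $s\ge2$, even when the remaining agents are additive. Finally, Christoforidis and Santorinaios (2024, Theorem 1) give, for every $\alpha$, a three-agent instance with monotone costs and no $\alpha$-EFX allocation. This excludes $(n,s)=(3,3)$. ∎

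## 6 Conclusion and Future Work

We determined how many agents with complementarities are needed to make EFX for chores inapproximable: all three when $n=3$, and two when $n\ge4$.

We do not know the optimal factors. For two monotone agents and one additive agent, the factor lies between $16/15$ and 5. For one monotone agent among additive agents, it would be interesting to know whether 4 can be lowered to 2.

Exact existence also remains open for two additive agents and one monotone agent. This is the only case left between Theorem 4 and the open problem for three additive agents.
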